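\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Att}{Att}

\title{Every chess-like game with two terminals has
a Nash equilibrium in pure stationary strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurvich and Oudalov found a chess-like game with $n=4$ players and $p=5$
terminals that has no Nash equilibrium (NE) in pure stationary strategies.
An example with $n=p=3$ followed, and the case $p=2$ was left open.
We prove that every chess-like game with two terminals has such a NE,
for any number of players and any preferences.
Hence, NE-free games exist if and only if $n \geq 3$ and $p \geq 3$.
For all these $n$ and $p$, we show that deciding whether a NE exists is
NP-complete. We also prove that a NE exists if
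\begin{itemize}
\item[(i)] $p=3$ and either no player prefers cycling to two of the terminals,
or cycling is the worst outcome for all players but one;
\item[(ii)] $p=4$, $n=3$, and cycling is the worst outcome for all players;
\item[(iii)] at most one player controls several positions and cycling is
the worst outcome for all players.
\end{itemize}
\end{abstract}

\section{Introduction}

In this note we determine how many players and terminals a chess-like game
without Nash equilibria must have. The first such game, due to Gurvich and
Oudalov \cite{GO14}, has four players and five terminals.
Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c} \cite{BGMOV18}
lowered both numbers to three. Two players are not enough \cite{BG03}.
Whether two terminals are enough was asked in
\cite[Sections 6.1 and 6.3]{BGMOV18}, and we show that they are not.

A {\em chess-like} (or {\em deterministic graphical}) game $\Gamma$ is played
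on a finite digraph $G=(V,E)$, possibly with loops.
The sinks of $G$ are the {\em terminals}; they form a set $V_T$ of size $p$.
The other vertices are the {\em positions}. Each position is owned by one
of the players $i \in I=\{1,\ldots,n\}$, and one position $v_0$ is initial.
Edges are called {\em moves}, and a move to a terminal is an {\em exit}.

A {\em situation} $s$, that is, a profile of pure stationary strategies,
chooses one move at every position. The chosen moves trace a walk from $v_0$,
the {\em play} of $s$. Its {\em outcome} is the terminal in which it ends,
or a special outcome $c$ if it cycles.
Every player $i$ has a linear order $\succ_i$ on $V_T \cup \{c\}$.

A {\em deviation} of $i$ from $s$ is the play of a situation that agrees with
$s$ at all positions not owned by $i$. It is {\em profitable} if $i$ prefers its
outcome to that of $s$. A situation without profitable deviations is a
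{\em Nash equilibrium} (NE). A NE is {\em terminal} if its outcome is not $c$.

We call a player {\em impatient} if $c$ is this player's worst outcome.
Much of the earlier work assumes the following condition:
\begin{itemize}
\item[(C)] all players are impatient.
\end{itemize}

\begin{remark}
The existence results for $p \leq 2$ \cite{BG03} and $p \leq 3$ \cite{BR09}
quoted in \cite{GO14} both assume (C). Moreover, the proof in \cite{BR09} was
found to be flawed (see \cite{BGMOV18}); the statement was proved later by
Boros, Gurvich, and Makino \cite{BGM25}. Our main theorem does not assume (C).
\end{remark}

\section{The main theorem}

\begin{theorem}\label{two}
Every chess-like game with at most two terminals has a NE,
and one can be found in polynomial time.
\end{theorem}

This remains true for preferences with ties, since a NE obtained after breaking
the ties is a NE of the original game. Theorem \ref{two} supplies the missing
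case of the following dichotomy.

\begin{theorem}\label{dich}
Fix $n$ and $p$, and consider the chess-like games with $n$ players and $p$
terminals. If $n \leq 2$ or $p \leq 2$, each of them has a NE.
If $n \geq 3$ and $p \geq 3$, some of them have none, and it is NP-complete to
decide whether a given one has a NE.
\end{theorem}

\subsection{Attractors and contractions}

We use the standard {\em attractor} $\Att_K(X)$ of a coalition $K \subseteq I$
to a set $X \subseteq V_T$. Start with $X$ and, while possible, add a position
of $K$ that has a move into the current set, or a position of $I \setminus K$
all of whose moves lead into it. When a position of $K$ is added, fix one such
move and call it {\em attracting}. Clearly,
\begin{itemize}
\item[(A1)] a maximal walk that starts in $\Att_K(X)$ and uses the attracting
moves at the positions of $K$ stays in $\Att_K(X)$ and ends in $X$;
\item[(A2)] every position outside $\Att_K(X)$ has a move that stays outside,
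and if the position belongs to $K$, then all its moves do.
\end{itemize}

The next two lemmas restate reductions from \cite[Section 4]{BGM25}.
Let $(v,a)$ be an exit, where $v \neq v_0$ is owned by $i$.
The {\em contraction} $\Gamma/(v,a)$ is obtained by deleting $v$ and
redirecting to $a$ the moves that entered $v$. Adding the move $(v,a)$ extends
a situation of $\Gamma/(v,a)$ to one of $\Gamma$ with the same outcome.

\begin{lemma}\label{contr}
Let $s$ be the extension of a NE of $\Gamma/(v,a)$, with outcome $x$.
A profitable deviation from $s$ must be a deviation of $i$ passing through $v$,
and it can exist only if $x \succeq_i a$.
\end{lemma}

\begin{proof}
A deviation that avoids $v$ or uses $(v,a)$ corresponds to a deviation in
$\Gamma/(v,a)$ with the same outcome, so it is not profitable.
Any other deviation is made by $i$ and passes through $v$.
In this case $i$ could also use $(v,a)$, whence $x \succeq_i a$.
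\end{proof}

We call a game {\em reduced} if
\begin{itemize}
\item[(R1)] every position has a move that is not an exit, and
\item[(R2)] no exit leads to the best outcome of its owner.
\end{itemize}

\begin{lemma}\label{red}
If $\Gamma$ is not reduced, then it has an exit $(v,a)$ such that either
$v=v_0$ and every situation using $(v,a)$ is a NE, or $v \neq v_0$ and every NE
of $\Gamma/(v,a)$ extends to a NE of $\Gamma$.
\end{lemma}

\begin{proof}
Let (R1) or (R2) fail at a position $v$ of player $i$, and let $(v,a)$ be the
exit from $v$ that is best for $i$. No play through $v$ gives $i$ an outcome
better than $a$. This settles the case $v=v_0$, and Lemma \ref{contr} settles
the other one.
\end{proof}

A contraction removes a position, keeps the terminals and preferences, and
preserves the reachability of $V_T$ from $v_0$.
So, by induction on $|V|$, it suffices to prove each of our existence
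theorems for reduced games.

\subsection{Two terminals}

The main step is the case in which impatient players can force the play to end.

\begin{proposition}\label{force}
Let $V_T=\{a,b\}$, let $K$ be a set of impatient players, and suppose that
$v_0 \in W=\Att_K(V_T)$. Then a terminal NE exists and can be found in
polynomial time.
\end{proposition}

\begin{proof}
Suppose that $\tau$ chooses a move within $W$ at each position of $K$ in $W$.
Let $G_\tau$ be the digraph on $W$ formed by these moves and by all moves from
the other positions of $W$. We call $\tau$ a {\em selection} if $G_\tau$ is
acyclic. For example, the attracting moves form a selection.

For a selection $\tau$ and $x \in \{a,b\}$, let $S_x(\tau)$ be the set of
vertices from which every maximal path of $G_\tau$ ends in $x$.
The two sets are disjoint, and a position of $W$ lies in $S_x(\tau)$ if and only
if all its successors in $G_\tau$ do.

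Let $v \in W \setminus S_x(\tau)$ be owned by a player of $K$ whose best outcome
is $x$, and let $v$ have a move into $S_x(\tau)$. Changing $\tau$ at $v$ to this
move is an {\em $x$-switch}. No path of $G_\tau$ leaves $S_x(\tau)$, so the
result is again a selection, and its set $S_x$ contains $S_x(\tau) \cup \{v\}$.
In particular, there can be at most $|W|$ consecutive $x$-switches.

\smallskip
{\em Step 1: some selection admits no switch.}
Start with a selection $\tau$ that admits no $b$-switch, and suppose that an
$a$-switch at $v$ turns it into $\tau'$. Consider the disjoint sets
\[
X=S_a(\tau) \cup \{v\}, \qquad Y=S_b(\tau) \setminus \{v\}.
\]
We claim that every selection $\rho$ that agrees with $\tau'$ outside $Y$
satisfies
\begin{equation}\label{mono}
X \subseteq S_a(\rho), \qquad S_b(\rho) \subseteq Y.
\end{equation}
No edge of $G_\rho$ leaves $X$, and $b \notin X$; this gives the first
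inclusion. For the second, take $u \in W \setminus (X \cup Y)$.
As $u \notin S_b(\tau)$, there is a path from $u$ to $a$ in $G_\tau$, and it
avoids $S_b(\tau)$. Up to its first vertex in $X$, it is also a path of
$G_\rho$. Hence $u \notin S_b(\rho)$, and (\ref{mono}) follows.

Suppose that such a $\rho$ admits a $b$-switch at $u$.
By (\ref{mono}), $u$ has a move into $S_b(\tau)$. Since $\tau$ admits no
$b$-switch, $u \in S_b(\tau)$. Also $u \neq v$, because their owners have
different best outcomes. Thus $u \in Y$, and after the switch the selection
still agrees with $\tau'$ outside $Y$.

Now apply $b$-switches to $\tau'$ as long as possible. We obtain a selection
$\rho$ that admits no $b$-switch and, by (\ref{mono}), has
$S_a(\rho) \supsetneq S_a(\tau)$.
After at most $|W|$ such rounds no switch is left.

\smallskip
{\em Step 2: the equilibrium.}
Let $\tau$ admit no switch. Label the vertices of $G_\tau$ by backward
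induction: a terminal is labeled by itself, and a position gets the label that
its owner likes best among the labels of its successors in $G_\tau$.
Our assumption on $\tau$ is symmetric in $a$ and $b$, so we may suppose that
$v_0$ has label $a$. Put $S=S_b(\tau)$. All vertices of $S$ have label $b$.

Define a situation $s$ as follows. A position outside $W$ moves outside $W$,
which is possible by (A2). A position of $W$ chooses an edge of $G_\tau$, namely,
\begin{itemize}
\item an edge to a vertex with label $a$, if its own label is $a$;
\item an edge to a vertex outside $S$, if its label is $b$ and it is not in $S$;
\item any edge, if it is in $S$.
\end{itemize}
Then $s$ extends $\tau$, its play ends in $a$, and none of its moves enters $S$
from outside.

Let $i \notin K$. Every deviation of $i$ is a path of $G_\tau$, so its outcome
is not $c$. It could be profitable only if $b \succ_i a$. But then, at each
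position of $i$ with label $a$, all successors have label $a$.
Thus the deviation ends in $a$.

Let $i \in K$. As $i$ is impatient, a profitable deviation must end in $b$,
and $b$ must be best for $i$. Since $\tau$ admits no $b$-switch, $i$ has no
move from $W \setminus S$ into $S$. By (A2), $i$ has no move from
$V \setminus W$ into $S$ either. Hence no deviation of $i$ enters $S$,
while $b \in S$. So $s$ is a NE.

The construction uses $O(|V|^2)$ switches and one backward induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Adding isolated terminals if necessary, assume that $p=2$. After at most $|V|$
applications of Lemma \ref{red}, we have either a NE or a reduced game.
In the latter, let $K$ be the set of all impatient players and let
$W=\Att_K(V_T)$. If $v_0 \in W$, apply Proposition \ref{force}.

Let $v_0 \notin W$. By (A2) and (R1), there is a situation $s$ that uses no exit
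and never enters $W$ from outside. Its outcome is $c$.
By (A2), a deviation of an impatient player stays outside $W$, so it cycles.
Any other player $i$ can reach a terminal only through an exit owned by $i$.
By (R2), this terminal is not the best of the three outcomes for $i$.
Since $c$ is not the worst one, this terminal is worse than $c$.
Thus $s$ is a NE.
\end{proof}

\subsection{Three players and three terminals}

We recall the game $H$ of \cite{BGMOV18}. The subscript of a position is its
owner, the initial position is $u_1$, and the moves and preferences are
\[
u_1 \to u_2, u_3; \qquad u_2 \to a_1, v_2; \qquad
v_2 \to a_2, u_3; \qquad u_3 \to a_3, v_2;
\]
\[
a_2 \succ_1 c \succ_1 a_1 \succ_1 a_3; \quad
a_3 \succ_2 a_1 \succ_2 a_2 \succ_2 c; \quad
a_1 \succ_3 c \succ_3 a_3 \succ_3 a_2.
\]
In the next table, a row gives the successors chosen at $v_2$ and $u_3$, and a
column gives the beginning of the play. Each entry shows the outcome and, as an
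upper index, a player who has a profitable deviation. Thus $H$ has no NE.
\[
\begin{array}{c|ccc}
 & u_1u_2a_1 & u_1u_2v_2 & u_1u_3 \\ \hline
u_3,\ v_2 & a_1^{1} & c^{2}   & c^{2}   \\
u_3,\ a_3 & a_1^{2} & a_3^{3} & a_3^{3} \\
a_2,\ a_3 & a_1^{2} & a_2^{2} & a_3^{1} \\
a_2,\ v_2 & a_1^{1} & a_2^{2} & a_2^{3}
\end{array}
\]

\begin{proof}[Proof of Theorem \ref{dich}]
Every chess-like game with $n \leq 2$ has a NE (\cite{BG03}; see also
\cite[Theorem 3]{BGMOV18}), and the case $p \leq 2$ is Theorem \ref{two}.
Idle players and isolated terminals can always be added. In view of $H$, it
remains to prove membership in NP, and NP-hardness for $n=p=3$.

Given $s$ and $i$, keep all moves of $i$ and the moves chosen by the other
players. The deviations of $i$ yield exactly the terminals reachable from $v_0$
in this digraph, together with $c$ if a cycle is reachable.
Hence the problem is in NP.

For hardness, take a CNF $\Phi$ in which every clause is nonempty and is either
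{\em positive} (no variable is negated) or {\em negative} (all are).
Satisfiability is NP-hard for such CNFs: in an arbitrary CNF, replace each
literal $\bar z$ by a new variable $z'$ and add the clauses $z \vee z'$ and
$\bar z \vee \bar z'$.

Keep the preferences of $H$ and add the following positions, of which $r_2$
becomes initial:
\begin{itemize}
\item $r_2$, of player 2, with moves to $u_1$ and $w_1$;
\item $w_1$, of player 1, with moves to $w_2$ and to all positive clauses;
\item $w_2$, of player 2, with moves to $a_1$ and to all negative clauses;
\item for each clause, a position of player 3 with moves to its variables;
\item for each variable, a position of player 3 with moves to $a_3$ and $\ell$;
\item $\ell$, of player 3, whose only move is a loop.
\end{itemize}
In a given situation, call a variable true if it moves to $a_3$ and false if it
moves to $\ell$.

Suppose that $\Phi$ is satisfiable, and let the variables follow a satisfying
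assignment. Let each positive clause move to a true variable and each negative
clause to a false one. Choose the play $r_2w_1w_2a_1$ and the moves $(u_1,u_3)$
and $(u_3,v_2)$. Leaving the play, player 1 can get only $a_3$, and player 2
only $a_2$ or $c$. For them these outcomes are worse than $a_1$.
Player 3 owns no position of the play. So we have a NE.

Conversely, let $s$ be a NE. Its play does not enter $u_1$, since otherwise $s$
would induce a NE of $H$. It does not enter $\ell$, since player 2 would then
profit by moving to $u_1$ and exiting at $v_2$. It does not go from a variable to
$a_3$, since player 3 would then profit by moving to $\ell$.
Hence the play is $r_2w_1w_2a_1$. As $c \succ_1 a_1$, every positive clause
moves to a true variable. As $a_3 \succ_2 a_1$, every negative clause moves to a
false one. Thus $\Phi$ is satisfiable.
\end{proof}

\section{Games in which cycling is ranked low}

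By \cite[Theorem 1]{BGM25}, a NE exists when $p \leq 3$ and (C) holds.
We extend this result in two directions: first we relax (C), and then we allow
more terminals.

For a terminal $x$, call a situation {\em $x$-quiet} if its outcome is $x$ and
all exits that it chooses lead to $x$. In a reduced game, any situation with
outcome $x$ can be made $x$-quiet without changing its play: replace the other
exits by moves given by (R1). This device comes from \cite[Lemma 7]{BGM25}.

\begin{lemma}\label{quiet}
In a reduced game, suppose that the two best outcomes of player $i$ are
terminals and that $x$ is one of them.
Then $i$ has no profitable deviation from an $x$-quiet situation.
\end{lemma}

\begin{proof}
A profitable deviation must end in the best terminal of $i$, which must differ
from $x$. No other player chooses an exit to it, and $i$ has none by (R2).
\end{proof}

\subsection{Three terminals}

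\begin{theorem}\label{three}
A chess-like game with three terminals has a NE if
\begin{itemize}
\item[(i)] no player prefers $c$ to two of the terminals, or
\item[(ii)] at most one player is not impatient.
\end{itemize}
\end{theorem}

The bound in (ii) is sharp: exactly two players of $H$ are not impatient.

\begin{proof}[Proof of (i)]
Let the game be reduced. For a terminal $x$, let $K_x$ be the set of players
whose worst terminal is $x$, and let $D_x=\{i \in K_x : c \succ_i x\}$.
The sets $K_x$ partition $I$. Put $A_x=\Att_{K_x}(V_T \setminus \{x\})$.
By (A2), the only sink of $G-A_x$ is $x$, and the positions of $K_x$ in $G-A_x$
keep all their moves. Let $W_x$ be the attractor of $I \setminus D_x$ to $\{x\}$
in $G-A_x$.

Suppose that $v_0 \in W_x$ for some $x$. Use the attracting moves of $W_x$,
moves of $G-A_x$ at the other positions outside $A_x$, and no exits in $A_x$.
This situation is $x$-quiet, so Lemma \ref{quiet} covers the players outside
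$K_x$. A deviation of $i \in K_x$ avoids $A_x$ and yields $x$ or $c$.
If $i \in D_x$, it yields $x$ by (A1). Thus we have a NE.

Otherwise $v_0$ lies in $Z=V \setminus \bigcup_x W_x$, a set without terminals.
The definitions of $A_x$ and $W_x$ give the following property.
\begin{itemize}
\item[$(*)$] If a position outside $W_x$ has a move into $W_x$, then its owner
is in $K_x$. If the owner is not in $D_x$, then the position is in $A_x$.
\end{itemize}
For every $x$, let the positions of $K_x$ in $A_x$ use the attracting moves of
$A_x$, and let those outside $A_x \cup W_x$ avoid $W_x$, as (A2) allows.
Complete this arbitrarily to a situation $s$. By $(*)$, no move of $s$ enters
any $W_x$ from outside. Hence $s$ never leaves $Z$, and its outcome is $c$.
From $A_x$, the moves of $s$ lead to a terminal by (A1), so
$Z \cap A_x=\emptyset$.

Let $i \in K_x$. By $(*)$, a deviation of $i$ enters no $W_y$ with $y \neq x$,
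so it yields $x$ or $c$. If $i \in D_x$, this is not profitable.
If $i \notin D_x$, then $(*)$ and $Z \cap A_x=\emptyset$ show that the deviation
stays in $Z$. Thus $s$ is a NE.
\end{proof}

\begin{proof}[Proof of (ii)]
We use induction on $|V|$ and assume that the game is reduced.
By (i), we may suppose that exactly one player $e$ is not impatient.
The worst outcome of $e$ is a terminal $x$. Put $K=I \setminus \{e\}$.

First suppose that some $j \in K$ ranks $x$ second and owns an exit $(v,x)$.
Here we follow the argument of \cite{BGM25}. If $v=v_0$, an $x$-quiet situation
using this exit is a NE by Lemma \ref{quiet}. Otherwise, extend a NE of
$\Gamma/(v,x)$ to a situation $s$. By Lemma \ref{contr}, $s$ is a NE unless its
outcome is $x$. In that case, turn $s$ into an $x$-quiet situation $s^*$.
Lemma \ref{quiet} covers all players except those whose worst terminal is $x$.
Such a player $i$ differs from $j$, and so has no profitable deviation from $s$.
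In particular, $i$ cannot bring the play to another player's position at which
$s$ exits to a terminal other than $x$. Hence every deviation of $i$ from $s^*$
is a deviation from $s$, and $s^*$ is a NE.

By (R2), we may now assume that every owner of an exit to $x$ has $x$ as the
worst terminal. By (R1), deleting $x$ leaves a game $\Gamma-x$ with two
terminals. Let $W$ be the attractor of $K$ to these two terminals in $\Gamma-x$,
and let $F=\Att_K(\{x\})$ in $\Gamma$. There are three cases.

If $v_0 \in W$, then $\Gamma-x$ has a terminal NE by Proposition \ref{force}.
It remains a NE in $\Gamma$, since no restored exit is profitable for its owner.

If $v_0 \notin F$, then $\Gamma-F$ is a game with two terminals by (A2), and it
has a NE by Theorem \ref{two}. Extend this NE to $\Gamma$, letting $K$ use the
attracting moves of $F$. Only a deviation of $e$ can enter $F$, and then it ends
in $x$. So we obtain a NE of $\Gamma$.

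Finally, let $v_0 \in F \setminus W$. Let $K$ use the attracting moves of $F$,
and let each position of $e$ outside $W$ move to a position outside $W$.
Choose the remaining moves arbitrarily.
By (A1), the play and all deviations of $e$ end in $x$. By (A2), a deviation of
a player of $K$ avoids $W$, and so yields $x$ or $c$. Again we have a NE.
\end{proof}

\subsection{More terminals}

\begin{theorem}\label{four}
Suppose that (C) holds and that some terminal is reachable from $v_0$.
Then a terminal NE exists if
\begin{itemize}
\item[(i)] $p=4$ and some terminal is ranked third by no player,
which is always the case when $p=4$ and $n \leq 3$; or
\item[(ii)] at most one player owns more than one position.
\end{itemize}
\end{theorem}

If no terminal is reachable, then every situation is a NE.
The game $H$ shows that (C) cannot be dropped from either part.

\begin{proof}[Proof of (i)]
We use induction on $|V|$ and include in it the known case $p \leq 3$.
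Let the game be reduced. There is a terminal $x$ that every player ranks first,
second, or last among the terminals. Let $K$ be the set of players who rank it
last, and put $F=\Att_{I \setminus K}(\{x\})$. Let $Y$ be the set of vertices
reachable from $v_0$ by paths avoiding $F$; it is empty if $v_0 \in F$.

Suppose that $Y$ contains a terminal. By (A2), $\Gamma-F$ is a game with at most
three terminals, and by induction it has a terminal NE.
Extend this NE to $\Gamma$ using the attracting moves of $F$.
Only a deviation of a player of $K$ can enter $F$, and then it ends in $x$.
So we obtain a terminal NE of $\Gamma$.

Otherwise, some simple path leads from $v_0$ through $Y$ to $F$.
Follow this path, let the other positions of $Y$ move within $Y$, use the
attracting moves of $F$, and choose no exits elsewhere.
This situation is $x$-quiet, so Lemma \ref{quiet} covers the players outside $K$.
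A deviation of a player of $K$ stays in $Y \cup F$ and yields $x$ or $c$.
Thus we have a terminal NE.
\end{proof}

\begin{proof}[Proof of (ii)]
Again we use induction on $|V|$ and assume that the game is reduced.
Let every player other than $j$ own at most one position.
By (C), a profitable deviation from an $x$-quiet situation must end with an exit
of the deviating player. If this player is not $j$, the exit must start at a
position of the original play.

Suppose that $j$ has no exit. As in \cite[Proposition 1]{BGM25}, take a shortest
path from $v_0$ to a position with an exit, and let its owner choose the best
exit there, say to $x$. An $x$-quiet situation with this play is a NE.

Otherwise, let $(v,a)$ be best for $j$ among all exits of $j$.
If $v=v_0$, an $a$-quiet situation using $(v,a)$ is a NE.
If $v \neq v_0$, extend a terminal NE of $\Gamma/(v,a)$ to a situation $s$, with
outcome $x$. If $a \succ_j x$, then $s$ is a NE by Lemma \ref{contr}.
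If $x \succeq_j a$, turn $s$ into an $x$-quiet situation $s^*$.
No exit of $j$ is profitable, by the choice of $a$.
An exit of another player from the play gives a deviation from $s$ as well, so
it is not profitable by Lemma \ref{contr}. Hence $s^*$ is a NE.
\end{proof}

\section{Open ends}

For unrestricted preferences, Theorem \ref{dich} covers all pairs $(n,p)$.

We do not answer here the question of \cite{GO14} whether a NE-free game can
satisfy (C). Theorem \ref{four} raises the lower bounds for such a game.
With three players it needs at least five terminals.
With four terminals it needs at least four players, and every terminal must be
ranked third by one of them.
In any case, at least two players must own several positions.

Gurvich \cite{Gur21} conjectured, under the name ``Catch 22'', that every
NE-free game has two players each of whom prefers $c$ to at least two terminals.
By Theorem \ref{three}, a NE-free game with $p=3$ has one such player, and a
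second player who prefers $c$ to at least one terminal.
We were not able to replace ``one terminal'' by ``two terminals'' here.

\section{Related results on Nash-solvability}

\subsection{Other classes of games}

A chess-like game has a NE if its digraph is symmetric \cite{BFGV24}, or if
every player owns a single position \cite{BGM25}. Under (C), the latter was
proved in \cite{BG03}, and Theorem \ref{four}(ii) extends that result.

Theorem \ref{two} does not survive three natural changes of the setting.
A two-person game with two terminals may have no situation that is a NE for all
initial positions at once \cite{AGH10}. Consequently, a NE may fail to exist if
the game starts with a move of chance; see \cite[Section 4.1]{GO14}.
Finally, if cycles in different strongly connected components count as different
outcomes, there is a three-person NE-free game with two terminals \cite{BGLNP24}.

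\subsection{Complexity}

Ummels and Wojtczak \cite{UW11a} proved that it is NP-complete to decide whether
a turn-based stochastic game has a pure stationary NE with prescribed payoffs.
The idea of removing payoff constraints by attaching a NE-free subgame, which we
used for Theorem \ref{dich}, is also known. It appears in \cite{UW11b} for
concurrent limit-average games. Hansen and S{\o}lvsten \cite{HS20} applied it with
the game of \cite{BGMOV18} and showed that the existence of a mixed stationary NE
is $\exists\mathbb{R}$-complete for deterministic games with 13 players.
Theorem \ref{dich} concerns pure strategies, and it attains hardness with the
least possible numbers of players and terminals.

\end{document}
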